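\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\av}[1]{\mathbb{E}^{*}\left[ #1 \right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\ind}[1]{\mathbb{I}\{ #1 \}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{sp}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
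\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Heavy-traffic Delay Optimality for\\ $\delta$-tilted Load Balancing with Multiple Dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fixed set of heterogeneous servers, with i.i.d.\ light-tailed arrivals and services, fed by several dispatchers that act on outdated queue length estimates. Zhou, Shroff and Wierman showed that such a system is delay optimal in heavy traffic if every dispatcher favors short estimates by a margin $\delta$ and every estimate is refreshed with probability at least $p$ per slot, where $\delta,p>0$ do not depend on the load. We give a short, self-contained proof of this theorem and of the accompanying throughput theorem. The Lyapunov function is the squared distance from the queue length vector to a simplex. Unused service cannot increase this function, and near the diagonal it has the increments of the resource-pooled system. One single-slot drift inequality, applied to simplices of two sizes, then gives delay optimality. No multi-slot drift, exponential moment lemma or estimate of unused service is needed.
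\end{abstract}

\section{Introduction}
In a large cluster, jobs enter through many dispatchers, none of which can afford to poll every server before each decision. A natural remedy is for each dispatcher to keep a table of queue length estimates and to refresh it occasionally. Vargaftik, Keslassy and Orda~\cite{VKO} gave conditions under which joining the shortest queue in such a table is stable. Zhou, Shroff and Wierman~\cite{ZSW} enlarged this class to the Local-Estimation-Driven (LED) policies. Their main theorem says that a fixed preference for short estimates and a fixed refresh probability suffice for optimal mean delay in heavy traffic.

Their proof follows the drift method of Eryilmaz and Srikant~\cite{ES} and has several stages. An ergodic argument bounds the estimation errors over a window of slots. A two-slot refresh event transfers a negative drift from the estimates to the true queues. Hajek's lemma~\cite{Hajek} turns this drift into state-space collapse, that is, load-independent bounds on all moments of the queue imbalance. The second moment of the unused service is then shown to vanish, and a criterion from~\cite{ZTS} finishes the argument. All of this serves to control one term, the product of the total queue length and the unused service. This suggests a question: \emph{Is there a Lyapunov function that gives the sharp heavy-traffic constant and never produces this term?}

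\textbf{Contributions.} We show that the squared distance to a simplex is such a function.

First, we prove the delay theorem of~\cite{ZSW} under its original hypotheses (Theorem~\ref{thm:delay}). The proof uses one drift inequality twice. When the simplex is a single point, the inequality bounds the mean imbalance. When the simplex is large, it gives the resource-pooled bound with a remainder that the mean imbalance controls.

Second, we prove the throughput theorem of~\cite{ZSW} for tilted policies, including the finiteness of all moments (Theorem~\ref{thm:throughput}). Both proofs use only classical inequalities and textbook facts about countable Markov chains.

Third, the same calculation allows either of two relaxations (Corollary~\ref{cor:refine}). Light tails may be replaced by uniformly integrable squares. Alternatively, keeping light tails, $\delta p^2$ may vanish like $\epsilon^{\alpha}$ with $\alpha<1$, where $\epsilon$ is the spare capacity.

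\textbf{Related work.} The closest work is~\cite{ZSW}, and we know of no other proof of its delay theorem. The transform method~\cite{HM,VJHM} and Stein's method~\cite{ZS} identify limiting distributions in load balancing, but they also take state-space collapse as an input. Luo and Zubeldia~\cite{LZ} treat one dispatcher with periodic updates, again through multi-slot drifts and Hajek's lemma. Guang, Xu and Dai~\cite{GXD} need only a moment of order greater than two, for Join-Shortest-Queue (JSQ) and Power-of-$2$ with exact information in continuous time.

Several of our ingredients are borrowed. The error recursion behind Lemma~\ref{lem:error} comes from~\cite{VKO,ZSW}, and the rearrangement in Lemma~\ref{lem:tilt} from~\cite{ZWTSS,ZSW}. The quadratic calculation for one queue is Kingman's~\cite{Kingman}, and the time-average form of drift arguments is standard~\cite{Neely}. A first-moment bound on the imbalance is drawn from the ordinary quadratic drift by Singh and Stolyar~\cite{SS}, for MaxWeight. Meyn~\cite{Meyn} perturbs a workload value function so that the boundary does no harm, and uses it to design asymptotically optimal policies; our function is in the same spirit. Distances to a point~\cite{HN} and to a cone~\cite{ZTS} have been used to show that queues concentrate near those sets. The formula for projection onto a simplex is classical~\cite{HWC}. What we believe to be new is the use of the distance to a simplex to obtain the heavy-traffic constant itself.

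\section{System Model and Preliminaries}
We recall the model of~\cite{ZSW}. For $\vx\in\mathbb{R}^N$, let $\norm{\vx}$ be the Euclidean norm, $\vx^+$ the componentwise positive part, $x_\Sigma=\sum_n x_n$ the sum, and $\spr(\vx)=\max_n x_n-\min_n x_n$ the \emph{spread}. The all-ones vector is $\one$.

\subsection{System model}
Time is slotted. There are $M$ dispatchers and $N\ge2$ servers with unbounded buffers, and $M$ and $N$ are fixed.

\subsubsection{Arrivals}
In slot $t$, dispatcher $m$ receives a nonnegative integer number $A^m(t)$ of tasks, with mean $\lambda_m$. The vector of these numbers is i.i.d.\ over slots and independent of the past. Its sum $A_\Sigma(t)$ has mean $\lambda_\Sigma$. We write $A_n(t)$ for the number of tasks routed to server $n$.

\subsubsection{Service}
Server $n$ can complete a nonnegative integer number $S_n(t)$ of tasks, with mean $\mu_n>0$. These numbers are i.i.d.\ over slots and independent of each other, of the arrivals and of the past. Their sum $S_\Sigma(t)$ has mean $\mu_\Sigma$ and variance $\nu_\Sigma^2$. Put $w_n=\mu_n/\mu_\Sigma$.

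The systems are indexed by $\epsilon=\mu_\Sigma-\lambda_\Sigma>0$. The service laws stay fixed, and the variance $(\sigma_\Sigma^{(\epsilon)})^2$ of $A_\Sigma(t)$ tends to $\sigma_\Sigma^2$ as $\epsilon\downarrow0$.

\subsubsection{Queue Dynamics}
With $D_n(t)=A_n(t)-S_n(t)$, the queue lengths satisfy
\[
\Q(t+1)=\big(\Q(t)+\D(t)\big)^+ .
\]
Let $B(t)=A_\Sigma(t)+S_\Sigma(t)$. Under any routing,
\begin{equation}\label{eq:noise}
\norm{\D(t)}_1\le B(t),\qquad \ex{D_\Sigma(t)^2}=(\sigma_\Sigma^{(\epsilon)})^2+\nu_\Sigma^2+\epsilon^2 .
\end{equation}
Unless stated otherwise, we make the light-tail assumption of~\cite{ZSW}:
\begin{equation}\label{eq:light}
\sup_\epsilon\ex{e^{\theta B(t)}}<\infty\quad\text{for some }\theta>0 .
\end{equation}
In particular, each moment of $B(t)$ is bounded uniformly in $\epsilon$.

\subsection{Local-Estimation-Driven (LED) framework}
Dispatcher $m$ holds an integer estimate $\widetilde Q^m_n(t)$ of each $Q_n(t)$. The queues and the estimates together form a countable Markov chain $Z(t)$. The estimation errors are
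\[
X_n^m(t)=|Q_n(t)-\widetilde Q_n^m(t)|,\qquad X(t)=\sum_{m,n}X_n^m(t).
\]

\begin{definition}
An LED policy has two parts.
\begin{enumerate}[(a)]
\item \textbf{Dispatching strategy:} Dispatcher $m$ sends its new tasks to server $n$ with a probability $P^m_n(t)$ determined by its own estimates, independently of the number of tasks.
\item \textbf{Update strategy:} At the end of the slot, some estimates are reset to the true queue length. The indicator that $\widetilde Q^m_n$ is reset in slot $t$ is $\mathcal{I}_n^m(t)$.
\end{enumerate}
\end{definition}

Between resets, an estimate may be left unchanged or increased by the tasks that its dispatcher sends. All that we require of this bookkeeping is
\begin{equation}\label{eq:error}
X_n^m(t+1)\le\big(1-\mathcal{I}_n^m(t)\big)X_n^m(t)+B(t),
\end{equation}
which is implied by the relation used in~\cite[Eq.~(8)]{ZSW}. Resets may depend on the arrivals and services of the same slot.

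The system is \emph{stable} if, from every initial state, $Z(t)$ enters a positive recurrent class with probability one. We write $\overline\Q^{(\epsilon)}$ for the queue length vector under a stationary distribution. Every statement about $\overline\Q^{(\epsilon)}$ is meant for every stationary distribution.

\begin{remark}
For an irreducible chain, which is the setting of~\cite{ZSW}, stability is exactly positive recurrence and the stationary distribution is unique. Our wording also covers update strategies for which irreducibility fails. For instance, let a single dispatcher reset all its estimates exactly in the slots with arrivals, with $A_\Sigma\in\{0,2\}$ and $S_n\le1$. After the first arrival, the all-zero state is never visited again.
\end{remark}

\begin{definition}[Throughput Optimality]
A policy is throughput optimal if, for each $\epsilon>0$, the system is stable and $\norm{\overline\Q^{(\epsilon)}}$ has finite moments of every order.
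\end{definition}

\begin{definition}[Heavy-traffic Delay Optimality in Steady-state]
With $\zeta=\sigma_\Sigma^2+\nu_\Sigma^2$, a stable policy is heavy-traffic delay optimal if
\[
\limsup_{\epsilon\downarrow0}\ \epsilon\,\ex{\sum_{n=1}^N\overline Q_n^{(\epsilon)}}\le\frac{\zeta}{2}.
\]
\end{definition}

The constant $\zeta/2$ is the limit for the resource-pooled queue with arrivals $A_\Sigma$ and services $S_\Sigma$, which no policy can beat~\cite{ES,ZSW}. This explains the definition, but is not used below.

\subsection{Dispatching Preference}
Let $\beta_n^m(t)=P_n^m(t)-w_n$, so that $\sum_n\beta^m_n(t)=0$ and $|\beta_n^m(t)|\le1$. Let $\sigma_t$ be a permutation that lists the servers in nondecreasing order of the estimates of dispatcher $m$, and put $\Delta^m_n(t)=\beta^m_{\sigma_t(n)}(t)$.

\begin{definition}[Tilted and $\delta$-tilted dispatching strategies]
The strategy of dispatcher $m$ is tilted if, in every state, there is an index $k$ with $\Delta_n^m\ge0$ for $n<k$ and $\Delta_n^m\le0$ for $n>k$. It is $\delta$-tilted if, in addition, $\Delta_1^m\ge\delta$ and $\Delta_N^m\le-\delta$ in every state.
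\end{definition}

Thus tilted means $0$-tilted, and necessarily $\delta\le1$. This is slightly more permissive than the definition in~\cite{ZSW}, since $k$ may vary and $\Delta_k^m$ may have either sign.

\section{Main Results}

\subsection{Sufficient Conditions}
The following are Theorems 1 and 2 of~\cite{ZSW}, the second with an explicit error term. Both impose the update condition
\begin{equation}\label{eq:update}
\ex{\mathcal{I}_n^m(t)\mid Z(t)=Z}\ge p\qquad\text{for all }Z,m,n,t .
\end{equation}

\begin{theorem}\label{thm:throughput}
In the model of Section 2, an LED policy is throughput optimal if all its dispatching strategies are tilted and \eqref{eq:update} holds for some $p>0$, which may depend on $\epsilon$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:throughput}.
\end{proof}

\begin{theorem}\label{thm:delay}
In the model of Section 2, let all dispatching strategies of an LED policy be $\delta$-tilted and let \eqref{eq:update} hold, with $\delta,p>0$ independent of $\epsilon$. Then the policy is heavy-traffic delay optimal. More precisely, there is a constant $C$ such that, for $0<\epsilon\le\delta\mu_\Sigma/2$,
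\[
\epsilon\,\ex{\sum_{n=1}^N\overline Q_n^{(\epsilon)}}\le\frac{(\sigma_\Sigma^{(\epsilon)})^2+\nu_\Sigma^2}{2}+C\epsilon^{1/3}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:delay}.
\end{proof}

\textbf{High-level proof idea.} There are two obvious quadratic functions to try. The function $\norm{\vq}^2$ cannot increase when $\vq$ is replaced by $\vq^+$, but its second-order term $\norm{\D}^2$ is too large. The function $q_\Sigma^2/N$ has the correct second-order term $D_\Sigma^2/N$, but it can increase when $\vq$ is replaced by $\vq^+$. We take instead
\begin{equation}\label{eq:V}
V(\vq)=\min_{\vy\in\mathcal K}\norm{\vq-\vy}^2,\qquad \mathcal K=\{\vy\in\mathbb{R}_+^N: y_\Sigma=NL\},
\end{equation}
with a parameter $L\ge0$. Since $\mathcal K$ lies in the orthant, $V(\vq^+)\le V(\vq)$. Since $\mathcal K$ is flat, $V(\vq)=(q_\Sigma-NL)^2/N$ whenever $\spr(\vq)\le L$. So $V$ has the good property of each function, at the price of ignoring $NL$ tasks. If $1\ll L\ll1/\epsilon$, the spread rarely exceeds $L$ and the price is negligible.

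\subsection{Examples}
We recall one strategy of each kind from~\cite{VKO,ZSW}.

\begin{example}[Local--Join-Shortest-Queue]
Choosing the smallest estimate, with ties broken by index, is $\delta$-tilted with $\delta=\min_n w_n$.
\end{example}

\begin{example}[Push-Update]
Suppose $\mathbb{P}(A^m(t)>0)\ge p_0>0$ for every $m$. In each slot in which it has arrivals, let a dispatcher refresh $d$ uniformly chosen estimates with probability $\hat p>0$. Then \eqref{eq:update} holds with $p=p_0\hat pd/N$.
\end{example}

\section{Discussion}

\subsection{Key features of the proof}
\textbf{Unused service does not appear.} The boundary is handled by the inequality $|a^+-b|\le|a-b|$ for $b\ge0$. This replaces Lemma 6 of~\cite{ZSW} and the criterion imported from~\cite{ZTS}.

\textbf{There is no separate collapse argument.} The usual Cauchy--Schwarz bound on the unused-service term requires a second moment of the imbalance, which the ordinary quadratic drift does not supply. We only need the imbalance to be tight. Its first moment is enough, and that is the case $L=0$ of the drift inequality. Hajek's lemma and Proposition 1 of~\cite{ZSW} are therefore not needed.

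\textbf{One slot suffices.} Outdated information costs a multiple of the current error $X(t)$, by a deterministic comparison, and the error contracts in each slot. These two observations replace the window estimates in Lemmas 3--5 of~\cite{ZSW}.

\textbf{What is given up.} We do not recover the load-independent bounds on higher moments of the imbalance, which are of interest in themselves. We also do not claim that the rate $\epsilon^{1/3}$ is sharp; for JSQ with bounded increments, \cite{ES} already gives $\epsilon^{1/2}$.

\subsection{Refinements}
Because the proof asks so little of the imbalance, its hypotheses are easy to relax.

\begin{corollary}\label{cor:refine}
The policy in Theorem~\ref{thm:delay} remains stable and heavy-traffic delay optimal after either one of the following changes.
\begin{enumerate}[(i)]
\item Assumption \eqref{eq:light} is replaced by uniform integrability of $B(0)^2$ over $\epsilon$.
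\item The parameters $\delta$ and $p$ depend on $\epsilon$, with $\delta p^2=\Omega(\epsilon^\alpha)$ for some $\alpha\in[0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:refine}.
\end{proof}

A relaxation of type (ii) is suggested in~\cite[Section 3.1]{ZSW}. Comparable conditions for a single dispatcher appear in~\cite{ZTS,LZ}.

\section{Proofs}
We start the chain in an arbitrary fixed state. In one slot, each $Q_n$ and each $X_n^m$ grows by at most $B(t)$, so all finite-time expectations below are finite. For a process $F(t)$ that is bounded below, define the long-run average
\[
\av{F}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ex{F(t)} .
\]
For fixed $T$ this is an expectation at a uniformly chosen slot. Hence $\mathbb{E}^*$ is monotone and subadditive, and it satisfies the Markov and H\"older inequalities. If $W(t)\ge0$, then summing over $t$ shows that
\begin{equation}\label{eq:telescope}
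\ex{W(t+1)-W(t)}\le\ex{F_2(t)-F_1(t)}\ \text{ for all }t
\quad\Longrightarrow\quad \av{F_1}\le\av{F_2}.
\end{equation}
The following standard fact takes us from averages to the steady state.

\begin{lemma}\label{lem:steady}
Let $f\ge0$ be a function of the state such that $\av{f(Z)}\le c<\infty$ for every initial state. Then $f$ has mean at most $c$ under every stationary distribution. If each set $\{f\le k\}$ is finite, the system is stable.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steady}.
\end{proof}

From now on we omit the argument $t$ where possible and write $\Q'=\Q(t+1)$.

\subsection{Proof of Theorem~\ref{thm:throughput}}\label{sec:throughput}
We need one lemma for the update strategy and one for the dispatching strategy. They are used again for Theorem~\ref{thm:delay}.

\begin{lemma}\label{lem:error}
Under \eqref{eq:update}, $\av{X^r}\le (MNr/p)^r\,\ex{B^r}$ for every $r\ge1$.
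\end{lemma}
\begin{proof}
Let $x_t=\ex{X_n^m(t)^r}^{1/r}$ and $b=\ex{B^r}^{1/r}$. By \eqref{eq:error}, \eqref{eq:update} and Minkowski's inequality,
\[
x_{t+1}\le(1-p)^{1/r}x_t+b\le(1-p/r)x_t+b .
\]
Thus $\limsup_t x_t\le rb/p$. Sum over $m$ and $n$, using Minkowski's inequality again.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let all strategies be $\delta$-tilted, with $\delta\ge0$. Let $\tau$ be a real function of the state, and put $G_n=\min(Q_n,\tau)$. Then
\[
\ex{\inner{\G}{\D}\mid Z}\le-\epsilon\inner{\vw}{\G}-\lambda_\Sigma\delta\spr(\G)+2\lambda_\Sigma X\,\ind{\spr(\G)>0}.
\]
\end{lemma}
\begin{proof}
We have $\ex{\D\mid Z}=-\epsilon\vw+\sum_m\lambda_m\vb^m$, so it suffices to bound each $\inner{\vb^m}{\G}$. This product is zero if $\spr(\G)=0$. Otherwise, put $h_n=\min(\widetilde Q^m_n,\tau)$. The permutation $\sigma=\sigma_t$ also sorts $\vh$, so
\[
\inner{\vb^m}{\vh}=\sum_{n=1}^N\Delta_n^m\big(h_{\sigma(n)}-h_{\sigma(k)}\big)\le-\delta\spr(\vh).
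\]
Here the equality uses $\sum_n\Delta^m_n=0$. For the inequality, note that every term is nonpositive, and keep only $n=1$ and $n=N$. Since $\norm{\G-\vh}_1\le X$, $|\beta^m_n|\le1$ and $\delta\le1$, replacing $\vh$ by $\G$ changes each side by at most $X$. Hence $\inner{\vb^m}{\G}\le-\delta\spr(\G)+2X$.
\end{proof}

Fix $\epsilon$ and an integer $r\ge1$. In this paragraph, $C$ denotes constants that may depend on $\epsilon$ and $r$, but not on the initial state. The Hessian of $\norm{\vx}^{r+1}$ has norm at most $r(r+1)\norm{\vx}^{r-1}$, so Taylor's theorem gives
\[
\norm{\Q'}^{r+1}\le\norm{\Q+\D}^{r+1}\le\norm{\Q}^{r+1}+(r+1)\norm{\Q}^{r-1}\inner{\Q}{\D}+C(\norm{\Q}+B)^{r-1}B^2 .
\]
Apply Lemma~\ref{lem:tilt} with $\delta=0$ and $\tau=\max_nQ_n$, so that $\G=\Q$. With $\eta=\epsilon\min_nw_n$, we obtain
\begin{align*}
\ex{\norm{\Q'}^{r+1}-\norm{\Q}^{r+1}\mid Z}
&\le-2\eta\norm{\Q}^r+C(1+X)\big(1+\norm{\Q}^{r-1}\big)\\
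&\le-\eta\norm{\Q}^r+C(1+X^r),
\end{align*}
where the last step is Young's inequality. By \eqref{eq:telescope} and Lemma~\ref{lem:error}, $\av{\norm{\Q}^r+X}\le C$. The function $\norm{\Q}^r+X$ has finite sublevel sets, so Lemma~\ref{lem:steady} gives stability and a finite $r$th moment. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}\label{sec:delay}
Fix $L\ge0$, and remove a total amount $NL$ from the tops of the queues. That is, let $\tau\le\max_nQ_n$ be the unique real number, possibly negative, with
\begin{equation}\label{eq:level}
\sum_{n=1}^N(Q_n-\tau)^+=NL,\qquad\text{and put}\quad G_n=\min(Q_n,\tau).
\end{equation}
Also define
\[
J=\ind{\spr(\Q)+B\ge L},\qquad H=B^2+4\lambda_\Sigma X .
\]

\begin{proposition}\label{prop:drift}
If all strategies are $\delta$-tilted, then for every $L\ge0$,
\[
2\,\av{\epsilon\inner{\vw}{\G}+\lambda_\Sigma\delta\spr(\G)}\le\frac{\ex{D_\Sigma^2}}{N}+\av{HJ}.
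\]
\end{proposition}
\begin{proof}
Let $V$ and $\mathcal K$ be as in \eqref{eq:V}. By \eqref{eq:level}, the vector $\Y=\Q-\G$ lies in $\mathcal K$. We have $G_n\le\tau$, with equality when $Y_n>0$. Hence every $\vy\in\mathcal K$ satisfies $\inner{\G}{\vy}\le\tau NL=\inner{\G}{\Y}$, and so $\norm{\Q-\vy}^2=\norm{\G+(\Y-\vy)}^2\ge\norm{\G}^2$. Therefore
\begin{equation}\label{eq:compare}
V(\Q)=\norm{\G}^2,\qquad V(\Q')\le\norm{\Q+\D-\vy}^2\quad\text{for every }\vy\in\mathcal K,
\end{equation}
where the second statement uses $|a^+-b|\le|a-b|$ for $b\ge0$. We choose $\vy$ according to the value of $J$.

If $J=1$, take $\vy=\Y$. Then \eqref{eq:compare} gives
\[
V(\Q')\le\norm{\G+\D}^2\le V(\Q)+2\inner{\G}{\D}+B^2 .
\]

If $J=0$, note that $\max_nQ_n-\tau\ge L$ by \eqref{eq:level}. Thus $Q_n-\tau\ge L-\spr(\Q)>B$ for every $n$, which means that $\G=\tau\one$ and $Y_n>B$. Since $\spr(\D)\le\norm{\D}_1\le B$, the vector $\vy=\Y+\D-(D_\Sigma/N)\one$ lies in $\mathcal K$. Then \eqref{eq:compare} gives
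\[
V(\Q')\le N\Big(\tau+\frac{D_\Sigma}{N}\Big)^2=V(\Q)+2\inner{\G}{\D}+\frac{D_\Sigma^2}{N}.
\]

In both cases,
\[
V(\Q')-V(\Q)\le2\inner{\G}{\D}+\frac{D_\Sigma^2}{N}+B^2J
\qquad\text{and}\qquad \ind{\spr(\G)>0}\le J .
\]
Take expectations, bound $\ex{\inner{\G}{\D}}$ by Lemma~\ref{lem:tilt}, and apply \eqref{eq:telescope}.
\end{proof}

We now use Proposition~\ref{prop:drift} twice. Let $\epsilon\le\delta\mu_\Sigma/2$, so that $\lambda_\Sigma\delta\ge\delta\mu_\Sigma/2\ge\epsilon$. Below, $C$ denotes constants independent of $\epsilon$, $L$ and the initial state. By Lemma~\ref{lem:error} and \eqref{eq:light}, $\av{H^2}\le C$.

First take $L=0$. Then $\G=\Q$ is nonnegative, and the proposition gives
\begin{equation}\label{eq:spread}
\av{\spr(\Q)}\le\frac{\ex{B^2}+\av{H}}{\delta\mu_\Sigma}.
\end{equation}
The right side is at most $C$. For any $L>0$, Markov's inequality therefore gives $\av{J}\le C/L$, and the Cauchy--Schwarz inequality gives $\av{HJ}\le C/\sqrt L$.

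Next take $L>0$. By \eqref{eq:level},
\[
\frac{Q_\Sigma}{N}-L=\frac{G_\Sigma}{N}\le\inner{\vw}{\G}+\spr(\G).
\]
Since $\epsilon\le\lambda_\Sigma\delta$, the proposition gives
\begin{equation}\label{eq:final}
\epsilon\,\av{Q_\Sigma}\le\frac{\ex{D_\Sigma^2}}{2}+\epsilon NL+\frac N2\av{HJ}.
\end{equation}
With $L=\epsilon^{-2/3}$, the last two terms are at most $C\epsilon^{1/3}$, and the first term is given by \eqref{eq:noise}. The system is stable by Theorem~\ref{thm:throughput}, and Lemma~\ref{lem:steady} transfers the bound to the steady state. \qed

\section{Conclusion}
For $\delta$-tilted LED policies with a fixed refresh probability, heavy-traffic delay optimality follows from the single-slot drift of the squared distance to a simplex. The policy enters only through a contraction of the estimation errors and a rearrangement inequality. It would be interesting to know whether the distance to another convex subset of the orthant plays the same role in scheduling problems with a single bottleneck.

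\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:steady}}\label{app:steady}
Let $\pi$ be stationary and put $f_k=\min(f,k)$. For every $T$,
\[
\sum_z\pi(z)f_k(z)=\sum_z\pi(z)\,\frac1T\sum_{t=0}^{T-1}\ex{f_k(Z(t))\mid Z(0)=z}.
\]
The inner averages are bounded by $k$, and each has upper limit at most $c$. By the reverse Fatou lemma, the left side is at most $c$. Letting $k\to\infty$ proves the first claim.

For the second, let $\mathcal R$ be the set of positive recurrent states. A state outside $\mathcal R$ has long-run frequency zero, and $\{f\le k\}$ is finite. Hence
\[
\mathbb{P}\big(Z(t)\notin\mathcal R\text{ for all }t\big)\le\av{\ind{Z\notin\mathcal R}}\le\av{\ind{f(Z)>k}}\le c/k .
\]
Let $k\to\infty$. \qed

\section{Proof of Corollary~\ref{cor:refine}}\label{app:refine}
The case $r=1$ of Section~\ref{sec:throughput} and Proposition~\ref{prop:drift} require no moment of $B$ beyond the second. So in both cases the system is stable. In both cases we also have $\epsilon\le\delta\mu_\Sigma/2$ for small $\epsilon$, so that \eqref{eq:spread} and \eqref{eq:final} hold. It remains to choose $L$ with $\epsilon L\to0$ and $\av{HJ}\to0$, uniformly in the initial state.

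(i) Lemma~\ref{lem:error} gives $\av{X^2}\le C$. Thus $\av{H}\le C$, and \eqref{eq:spread} gives $\av{J}\le C/L$. Apply the Cauchy--Schwarz inequality to $XJ$, and use $B^2J\le\sqrt L\,J+B^2\ind{B^2>\sqrt L}$. This yields
\[
\av{HJ}\le\frac{C}{\sqrt L}+\ex{B^2\,\ind{B^2>\sqrt L}} .
\]
For $L=\epsilon^{-2/3}$, the right side tends to zero by uniform integrability.

(ii) Here the constants are independent of $\delta$ and $p$ as well. Lemma~\ref{lem:error} gives $\av{H^r}^{1/r}\le C_r/p$ for every $r\ge1$, and then \eqref{eq:spread} gives $\av{J}\le C/(\delta pL)$. By H\"older's inequality and $\delta p\le1$,
\[
\av{HJ}\le\frac{C_r}{p}\,(\delta pL)^{-1+1/r}\le\frac{C_r\,L^{-1+1/r}}{\delta p^2}.
\]
Take $L=\epsilon^{-\gamma}$ with $\alpha<\gamma<1$, and then $r$ so large that $\gamma(1-1/r)>\alpha$. \qed

\end{document}
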